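# Single-Policy Coverage, Single-Policy Complexity: Distributionally Robust Offline RL for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline reinforcement learning (RL) needs data that cover only one good policy. Its guarantees for general function approximation, however, still pay for the complexity of the whole model class, including regions that this policy never visits. We show that this cost can be removed. For an arbitrary model class, we construct an uncertainty set whose robust optimal policy is $\epsilon$-optimal against a comparator $\pi$ after $\widetilde O(C_\pi\mathcal E_\pi/((1-\gamma)^3\epsilon^2))$ samples. Here $C_\pi$ is the concentrability coefficient, and $\mathcal E_\pi$ is the empirical entropy of the class under the occupancy measure of $\pi$ alone. The algorithm knows neither quantity, and the bound is minimax optimal up to logarithms.

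The result follows from a new theorem on distributionally robust learning: one confidence set achieves the entropy rate on every subset of the data simultaneously. It therefore adapts to every bounded covariate shift without seeing the test distribution. We also prove that neither likelihood balls nor rectangular confidence sets can give this guarantee.

## 1 Introduction

An offline RL algorithm must learn a good policy from a fixed dataset, which usually covers only part of the state-action space. Early analyses assumed that the data cover every policy. Pessimism weakened this requirement to *single-policy concentrability*, under which only the comparator policy needs to be covered (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Uehara and Sun, 2022).

A sample complexity bound contains a second factor, which measures the complexity of the function class. For general classes this factor has remained global. Examples are the logarithm of the class size and the pseudo-dimension (Uehara and Sun, 2022; Nguyen-Tang and Arora, 2024). The resulting bounds can be vacuous even when the dynamics along the optimal policy are simple and well covered.

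### 1.1 Motivation: Why Single-Policy Complexity?

Panaganti et al. (2023) proposed solving offline RL through distributionally robust learning (DRL). Their DRQI algorithm plans against a separate confidence set for each state-action pair. This *rectangular* construction gives a statistical advantage over the general method of Uehara and Sun (2022). The tabular bound loses the factor $|\mathcal A|$, and the linear bound involves the feature rank under the optimal policy instead of the rank under the data distribution. They leave general function approximation open.

There is a reason to hope that this advantage extends. If the occupancy measure of $\pi$ is at most $C$ times the data distribution, rejection sampling shows that a dataset of size $N$ contains about $N/C$ on-policy samples from $\pi$. A learner who knew which samples these were could ignore the others.

The learner does not know them, and a union bound over the possible subsets costs as much information as the subsample contains. Fitting all the data also fails, because a model that is wrong on the subsample can make up for it by overfitting elsewhere. This raises the following question.

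> *For an arbitrary model class, can offline RL achieve the guarantee of $N/C$ on-policy samples from an unknown comparator, paying only for the complexity of the class on those samples?*

We prove that it can, up to one logarithmic factor.

| Algorithm | Pessimism | Model class | Sample complexity |
|---|---|---|---|
| Panaganti et al. (2023) | rectangular set | tabular | $C_\pi\lvert\mathcal S\rvert^2H^4/\epsilon^2$ |
| Li et al. (2024) | reward penalty | tabular | $C_\pi\lvert\mathcal S\rvert H^3/\epsilon^2$ |
| Uehara and Sun (2022) | likelihood-based ball | general | $C_\pi H^4\log\lvert\mathcal M\rvert/\epsilon^2$ |
| **DRT (Theorem 2)** | tournament set | arbitrary | $C_\pi\mathcal E_\pi H^3/\epsilon^2$ |
| Lower bound (Theorem 4) | – | worst case given $\mathcal E_\pi$ | $C_\pi\mathcal E_\pi H^3/\epsilon^2$ |

*Table 1. Here $H=1/(1-\gamma)$, and logarithmic factors are omitted. The single-policy entropy $\mathcal E_\pi$ (Definition 1) is at most $\log(2|\mathcal M|)$ and can be arbitrarily smaller.*

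### 1.2 Comparisons and Contributions

The closest general results are those of Uehara and Sun (2022) and Wang, Zhou, Lui and Sun (2024). The latter obtain the sharp horizon dependence in the episodic setting. Both use the entropy of the whole class. Pointwise penalties give bounds evaluated along the comparator, but they need narrow confidence intervals at individual state-action pairs (Jin et al., 2021; Di et al., 2024). Even simple classes may have no such intervals. We work with model classes, since $Q^*$-realizability and Bellman completeness alone do not suffice under partial coverage (Liu et al., 2026).

**Our Contributions:**

1. We construct a confidence set whose diameter on *each* of the $2^N$ subsets of the data is controlled by the entropy of the class on that subset (Theorem 1).
2. We deduce an offline RL guarantee in which both coverage and complexity refer only to the comparator (Theorem 2). To our knowledge, this is the first such guarantee for general classes. For smooth dynamics it replaces the ambient dimension in the rate by the dimension of the set that the comparator visits.
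3. We give a variant that tests models only through value functions (Theorem 3). In the tabular case it recovers the minimax rate of Li et al. (2024), without the burn-in of the robust method of Wang, Xiong and Zou (2024).
4. We show that Theorem 2 is tight, that the two standard kinds of uncertainty set fail, and that two natural strengthenings are false (Theorem 4).

Our results are statistical, and our algorithm is not computationally efficient in general. We measure coverage by a density ratio. Intersecting our set with that of Uehara and Sun (2022) also retains their guarantee under class-dependent coverage.

**Comparison with work on covariate shift:** Rates governed by the test distribution are known for particular classes, including Hölder, kernel and Lipschitz classes (Kpotufe and Martinet, 2021; Ma et al., 2023; Schmidt-Hieber and Zamolodtchikov, 2024). For general classes, Amortila et al. (2024) prevent the shift from amplifying approximation error, but they pay the global complexity. Multi-group learning pays for the number of groups (Tosh and Hsu, 2022).

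We use three classical ideas: estimation by pairwise tests (Le Cam, 1973; Birgé, 1983), sample compression (Littlestone and Warmuth, 1986), and $\varepsilon$-nets (Haussler and Welzl, 1987). The new step is to test between *sets of models that agree on a few data points*. Naming such a set is cheap even when naming the relevant subsample is expensive.

## 2 Preliminaries

**Notations:** The letter $c$ denotes universal constants, and $\widetilde O$ hides logarithmic factors. The squared Hellinger distance is $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le2$. For kernels $P,Q$, we write $h_x(P,Q)=h(P(\cdot|x),Q(\cdot|x))$. All spaces are finite, which avoids measurability questions. The bounds in Theorems 1 and 2 do not involve their sizes.

**Markov Decision Process (MDP):** Consider an MDP $(\mathcal S,\mathcal A,r,P^o,\gamma,d_0)$ with rewards in $[0,1]$ and $\gamma\in(0,1)$. Only $P^o$ is unknown. It belongs to a known, possibly infinite, class $\mathcal M$. Put $H=1/(1-\gamma)$ and $\mathcal X=\mathcal S\times\mathcal A$. For a stationary, possibly randomized, policy $\pi$, let $V_P^\pi$ be its value function under $P$. Write $J_P(\pi)=\mathbb E_{d_0}V_P^\pi$ and $J=J_{P^o}$. Let $d^\pi$ be the normalized discounted occupancy measure on $\mathcal X$ under $P^o$.

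**Offline RL:** We observe $N\ge2$ independent pairs $(x_i,y_i)$, where $x_i\sim\mu$ and $y_i\sim P^o(\cdot|x_i)$. The distribution $\mu$ is unknown. The concentrability coefficient is $C_\pi=\max_x d^\pi(x)/\mu(x)$, with $0/0=0$.

**Definition 1 (Single-policy entropy).** For points $x_1,\dots,x_n$ and $\eta\ge0$, let $\mathcal N(x_{1:n},\eta)$ be the least number of parts in a partition of $\mathcal M$ such that any two models in one part satisfy $\max_i h_{x_i}(P,Q)\le\eta$. For a distribution $q$ on $\mathcal X$, define
$$
\mathcal E_q(n,\eta)=\log\mathbb E_{X_{1:n}\sim q^n}\big[2\mathcal N(X_{1:n},\eta)\big].
$$
The single-policy entropy of $\pi$ is $\mathcal E_\pi=\mathcal E_{d^\pi}$.

The number $\mathcal N$ can only increase when points are added or $\eta$ is decreased. Our bounds are stated in terms of
$$
R_q(C,\delta)=\inf_{\eta\ge0}\left\{\eta^2+\frac{C\log(N+1)}{N}\Big(\mathcal E_q(\lceil N/C\rceil,\eta)+\log\frac1\delta\Big)\right\}. \tag{1}
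$$
Apart from the factor $\log(N+1)$, this is the classical entropy rate for estimation from $N/C$ samples drawn directly from $q$.

## 3 Distributionally Robust Tournament (DRT) Algorithm

The construction applies to any class of kernels from $\mathcal X$ to a finite outcome space $\mathcal Y$. Fix $x_1,\dots,x_N$, and let $\mathbb P_P=\bigotimes_iP(\cdot|x_i)$ be the law of the outcomes under $P$.

**Cells.** Let $\eta_j=2^j/\sqrt N$ for $j=0,\dots,N$. For each $\kappa\subseteq[N]$ and each $j$, fix a partition attaining $\mathcal N(x_\kappa,\eta_j)$. Its parts, labelled by $(\kappa,j)$, are called *cells*. Models in one cell nearly agree at the points $x_\kappa$ and may differ arbitrarily elsewhere. Give each such cell $B$ the weight
$$
w(B)=\frac{(N+1)^{-|\kappa|-2}}{\mathcal N(x_\kappa,\eta_j)}.
$$
The total weight of all cells is
$$
\sum_Bw(B)=\frac1{N+1}\Big(1+\frac1{N+1}\Big)^N\le1. \tag{2}
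$$

**Tests.** Two cells $B,B'$ are *separable* if some $T\subseteq\mathcal Y^N$ satisfies
$$
\max\Big\{\sup_{P\in B}\mathbb P_P(T),\ \sup_{P\in B'}\mathbb P_P(T^c)\Big\}\le\delta\,w(B)w(B'). \tag{3}
$$

> **Algorithm 1: Distributionally Robust Tournament (DRT)**
>
> 1. **Input:** data $(x_i,y_i)_{i=1}^N$, class $\mathcal M$, confidence level $\delta\in(0,1)$.
> 2. Using only $x_1,\dots,x_N$, fix one test $T$ for each separable pair $B,B'$.
> 3. For each such pair, discard $B$ if $(y_1,\dots,y_N)\in T$, and discard $B'$ otherwise.
> 4. Let $\widehat{\mathcal P}$ consist of the models that lie in no discarded cell.
> 5. **Output:** $\widehat\pi\in\arg\max_\pi\inf_{P\in\widehat{\mathcal P}}J_P(\pi)$, or any policy if $\widehat{\mathcal P}$ is empty.

We first state the supervised learning guarantee.

**Theorem 1 (One confidence set for every shift).**

**(a)** *Conditionally on $x_1,\dots,x_N$, we have $P^o\in\widehat{\mathcal P}$ with probability at least $1-\delta$. Moreover, whatever the outcomes, all $P,Q\in\widehat{\mathcal P}$, all $I\subseteq[N]$ and all $\eta\ge0$ satisfy*
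$$
\sum_{i\in I}h_{x_i}^2(P,Q)\le c\Big(|I|\eta^2+\log\big(2\mathcal N(x_I,\eta)\big)\log(N+1)+\log\frac1\delta\Big). \tag{4}
$$

**(b)** *Fix any distribution $q\le C\mu$. With probability at least $1-4\delta$, we have $P^o\in\widehat{\mathcal P}$ and*
$$
\sup_{P\in\widehat{\mathcal P}}\mathbb E_{x\sim q}\,h_x^2(P,P^o)\le c\,R_q(C,\delta).
$$

*Proof Sketch.* Suppose that $P$ and $Q$ are far apart on a subset $I$ where the class has entropy $k$. Draw $O(k)$ indices from $I$, with probabilities proportional to the squared distance between $P$ and $Q$. For a suitable draw, every model that agrees with $P$ at these indices agrees with it on most of the weight, and the same holds for $Q$.

The cells containing $P$ and $Q$ can therefore be separated using the outcomes in $I$. These cells have weight $e^{-O(k\log N)}$, however complicated $I$ is. The algorithm need not find $I$: once some test satisfies (3), it discards one of the two cells. Part (b) follows by taking $I$ to be a hidden sample from $q$. ∎

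Our main result is the resulting offline RL guarantee.

**Theorem 2 (Single-policy complexity).** *Let $\mathcal M$ be any class containing $P^o$, and let $\pi$ be any policy with $C_\pi<\infty$. With probability at least $1-4\delta$, the DRT policy satisfies*
$$
J(\pi)-J(\widehat\pi)\le c\,H^{3/2}\sqrt{R_{d^\pi}(C_\pi,\delta)}.
$$
*In particular, suppose that the models have at most $e^k$ distinct restrictions to the support of $d^\pi$, where $k\ge1$. Then $N=\widetilde O(C_\pi kH^3/\epsilon^2)$ samples suffice for suboptimality $\epsilon$.*

Full proofs are in Appendix B. We give three consequences. In the first two, the next state is a fixed quantization of $g(x)+\xi$, where $\xi$ is standard Gaussian. The Hellinger distance between two such models at $x$ is at most $\|g(x)-g'(x)\|_2/2$.

**1. Smooth dynamics.** Let $g$ range over a $\beta$-Hölder ball on $[0,1]^D$. Suppose that the support of $d^\pi$ can be covered by $O(\rho^{-k})$ balls of radius $\rho$, for every $\rho\le1$. Discretizing a Taylor polynomial on each ball gives $\mathcal E_\pi=\widetilde O(\eta^{-k/\beta})$. The suboptimality is therefore
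$$
\widetilde O\big(H^{3/2}(C_\pi/N)^{\beta/(2\beta+k)}\big),
$$
with constants depending on the Hölder ball. The usual analysis through global entropy gives the slower rate $\sqrt{C_\pi}\,N^{-\beta/(2\beta+D)}$.

**2. Networks on high-dimensional features.** Let $g(x)=G_\theta(W\phi(x))$, where $W$ has $m$ rows and $\theta\in\mathbb R^p$. Assume that features and parameters are bounded and that $G$ is jointly Lipschitz. If the features visited by $\pi$ span $k$ dimensions, only the restriction of $W$ to that span matters. Hence $\mathcal E_\pi=\widetilde O(mk+p)$ at $\eta=1/N$. Neither the feature dimension nor the feature rank under $\mu$ appears.

**3. Misspecification.** Suppose that $P^o$ is only within a known distance $\rho$ of $\mathcal M$ in $\max_xh_x$. Run DRT on the $\rho$-neighborhood of $\mathcal M$. Its entropy at scale $\eta+2\rho$ is at most that of $\mathcal M$ at scale $\eta$. The additional suboptimality is $O(H^{3/2}\rho)$, with no factor of $C_\pi$.

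## 4 Value-Targeted Distributionally Robust Tournament (V-DRT) Algorithm

Learning entire next-state distributions can be wasteful. As in the linear algorithm of Panaganti et al. (2023), we can instead compare models through a class of value functions.

Let $\mathcal Z=\{0,\pm1,\pm2,\pm4,\dots,\pm2^{\lceil\log_2H\rceil}\}$. Given $V:\mathcal S\to[0,H]$ and a transition $(s,a,s')$, let $Z$ be the unbiased random rounding of $V(s')-V(s)$ to its neighbors in $\mathcal Z$. Let $P^V(\cdot|s,a)$ be the law of $Z$ under $P$. Write $R^V$ for the quantity (1) computed for the class $\{P^V:P\in\mathcal M\}$.

V-DRT takes a finite class $\mathcal V$ of such functions. For each $V\in\mathcal V$, it rounds the observed transitions independently and runs steps 2–4 of DRT at level $\delta/|\mathcal V|$. It keeps the models $P$ for which $P^V$ survives for every $V$, and then performs step 5.

**Theorem 3.** *Fix $\pi$ with $C_\pi<\infty$. Suppose that each $V_P^\pi$, for $P\in\mathcal M$, is within $\zeta\le1$ of a member of $\mathcal V$ in the supremum norm. With probability at least $1-4\delta$, the V-DRT policy satisfies*
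$$
J(\pi)-J(\widehat\pi)\le c\,H^{3/2}\max_{V\in\mathcal V}\sqrt{R^V_{d^\pi}\big(C_\pi,\delta/|\mathcal V|\big)}+2H\zeta.
$$

**Corollary 1.** *For the class of all tabular models and any deterministic $\pi$, V-DRT achieves suboptimality $\widetilde O\big(\sqrt{|\mathcal S|C_\pi H^3/N}\big)$ for every $N\ge2$, with no dependence on $|\mathcal A|$.*

This rate is known (Li et al., 2024). It shows that the general method loses only logarithms in the tabular case. The proofs are in Appendix C.

## 5 Lower Bounds

A *likelihood ball* consists of all models whose log-likelihood is within some radius of the maximum. The radius may depend on the data. A *rectangular confidence set* is a data-dependent product $\bigotimes_x\mathcal P_x$, with $\mathcal P_x\subseteq\{P(\cdot|x):P\in\mathcal M\}$, that contains the true model with probability at least $0.9$ under every model in $\mathcal M$.

In the next theorem, *loss* means expected suboptimality relative to a deterministic optimal policy $\pi^*$.

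**Theorem 4.** *Fix $\gamma\in(0,1)$.*

**(a) The rate is tight.** *For all $C\ge4$, $k\ge1$ and $N$, there is a class of $2^k$ models, each with $C_{\pi^*}\le C$, on which every algorithm has worst-case loss at least $\frac{\gamma}{16}\min\{H,\sqrt{CkH^3/N}\}$.*

**(b) Standard uncertainty sets fail.** *For every $N\ge200$, there is an instance with $C_{\pi^*}\le6$ and $\mathcal E_{\pi^*}(n,0)\le\log(2n+4)$ on which the max-min policy over any likelihood ball has loss at least $\gamma H/8$. The same holds for any rectangular confidence set.*

**(c) Population entropy does not suffice.** *For all $N$ and $\eta>0$, there is a family of instances with $C_{\pi^*}=1$ on which every algorithm has worst-case loss at least $\gamma H/2$. Yet in each instance, $\mathcal M$ splits into two parts of diameter at most $\eta$ under $(\mathbb E_{d^{\pi^*}}h_x^2)^{1/2}$.*

**(d) The initial distribution is needed.** *For every integer $K\ge1$, there is a family of instances with $|\mathcal M|=K+1$ and $C_{\pi^*}\le4K$ on which every algorithm that is not given $d_0$ has worst-case loss at least $\gamma H/8$ whenever $N\le K^2$.*

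On the instance in (b), DRT has suboptimality $\widetilde O(H^{3/2}/\sqrt N)$. Part (d) shows that an algorithm that ignores $d_0$, as robust Q-iteration does, needs $\Omega(C_{\pi^*}^2)$ samples for general classes. Part (a) is a standard argument. The proofs are in Appendix D.

## 6 Conclusion

For any model class, offline data with concentrability $C$ yield, up to a logarithm, the entropy guarantee of $N/C$ samples from the comparator itself. The comparator need not be known, and the complexity of the class elsewhere has no cost. It remains open which classes admit an efficient construction of such an uncertainty set, and whether the term $\log|\mathcal V|$ in Theorem 3 can also be localized.

---

# Supplementary Materials

## A Useful Technical Results

The three lemmas in this section adapt known arguments. The first is a Le Cam–Birgé robust test, using the statistic studied by Suresh (2021).

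**Lemma 1 (Robust test).** *Let $p_i,q_i$ be distributions on $\mathcal Y$, indexed by a finite set $G$, and put $h_i=h(p_i,q_i)$. There is an event $T\subseteq\mathcal Y^G$ with the following properties for independent outcomes $y_i\sim u_i$.*

- *If $h(u_i,p_i)\le h_i/10$ for all $i$, then $\mathbb P(T)\le\exp(-\sum_ih_i^2/60)$.*
- *If $h(u_i,q_i)\le h_i/10$ for all $i$, then $\mathbb P(T^c)\le\exp(-\sum_ih_i^2/60)$.*

*Proof.* Let $\psi_i=(q_i-p_i)/(q_i+p_i)\in[-1,1]$, with $0/0=0$, and take $T=\{\sum_i\psi_i(y_i)>0\}$. Drop the index $i$, and put $\tau=\sum_y(p+q)\psi^2$. Then
$$
\tau\ge h^2,\qquad \mathbb E_p\psi^2\le\tau,\qquad \mathbb E_p\psi=-\tau/2.
$$
The last identity follows from $\mathbb E_q\psi+\mathbb E_p\psi=0$ and $\mathbb E_q\psi-\mathbb E_p\psi=\tau$.

Suppose that $h(u,p)\le h/10$. The triangle inequality gives $\|\psi\sqrt u\|_2\le1.1\sqrt\tau$. By Cauchy–Schwarz,
$$
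|\mathbb E_u\psi-\mathbb E_p\psi|\le h(u,p)\,\|\psi(\sqrt u+\sqrt p)\|_2\le0.21\tau.
$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb E_ue^{\psi/10}\le1-0.029\tau+0.0121\tau\le e^{-h^2/60}.
$$
Independence and Markov's inequality give the claimed bound for $\mathbb P(\sum_i\psi_i\ge0)$, and hence for $\mathbb P(T)$. The second claim follows by exchanging $p_i$ and $q_i$. ∎

The second lemma uses the symmetrization of Vapnik and Chervonenkis (1971).

**Lemma 2 (From sample to population).** *Let $X_1,\dots,X_n$ be i.i.d. from $q$, and let $t\ge\max\{\eta^2,1/n\}$. With probability at least $1-\exp(\mathcal E_q(2n,\eta)-nt)$, every $P\in\mathcal M$ satisfies*
$$
\frac1n\sum_ih_{X_i}^2(P,P^o)\le t\quad\Longrightarrow\quad\mathbb E_qh_x^2(P,P^o)\le64t.
$$

*Proof.* Draw an independent second sample $X'_1,\dots,X'_n$. Suppose that a model has population mean $m>64t$. Since $h^2\le2$, Chebyshev's inequality shows that its mean on the second sample is below $m/2$ with probability at most $8/(nm)\le1/8$. The failure probability is therefore at most twice the probability that some model has first-sample mean at most $t$ and second-sample mean at least $32t$.

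Condition on the unordered pairs $\{X_i,X_i'\}$. Choose an optimal partition at scale $\eta$ for these $2n$ points, and one representative of each part. Replacing a model by its representative changes each root mean square by at most $\eta\le\sqrt t$. Thus, on the event above, some representative has sample sums $a\le4nt$ and $b\ge16nt$. In particular,
$$
b-a\ge\tfrac35(a+b),\qquad a+b\ge16nt.
$$

Under random swaps within the pairs, $a+b$ is fixed. The difference $b-a$ is a Rademacher sum whose squared coefficients add up to at most $2(a+b)$. For each representative with $a+b\ge16nt$, Hoeffding's inequality bounds the probability by $e^{-0.09(a+b)}\le e^{-nt}$. Sum over representatives and take expectations. ∎

The third lemma is a total-variance argument in the style of Azar et al. (2013) and Wang, Zhou, Lui and Sun (2024).

**Lemma 3 (Simulation).** *Let $V:\mathcal S\to[0,H]$ satisfy $\|V-V_P^\pi\|_\infty\le\zeta\le1$. Put $u=\mathbb E_{d^\pi}h_x^2(P^V,(P^o)^V)$. Then*
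$$
|J(\pi)-J_P(\pi)|\le cH^{3/2}\sqrt u+2H\zeta.
$$

*Proof.* Expectations refer to $(s,a)\sim d^\pi$ and $s'\sim P^o(\cdot|s,a)$. Write
$$
W=V_P^\pi,\qquad \Delta_f(x)=\sum_y\big(P^o(y|x)-P(y|x)\big)f(y),\qquad D=\mathbb E|\Delta_V|.
$$
Then $\mathbb E|\Delta_W|\le D+2\zeta$. The flow equation and the Bellman equation are
$$
\mathbb Ef(s)=(1-\gamma)\mathbb E_{d_0}f+\gamma\mathbb Ef(s'),\qquad W(s)=\mathbb E[r+\gamma W(s')-\gamma\Delta_W\mid s].
$$
Taking $f=W$ gives $J(\pi)-J_P(\pi)=\gamma H\,\mathbb E\Delta_W$. Hence
$$
|J(\pi)-J_P(\pi)|\le H(D+2\zeta). \tag{5}
$$

Taking $f=W^2$ gives $\mathbb EW(s')^2-\mathbb EW(s)^2\le H$. Since $W\ge0$, the Bellman equation also gives
$$
W(s)-\mathbb E[W(s')\mid s]\le1+\mathbb E\big[|\Delta_W|\,\big|\,s\big].
$$
Therefore
$$
\mathbb E(W(s')-W(s))^2=\mathbb EW(s')^2-\mathbb EW(s)^2+2\mathbb E\big[W(s)(W(s)-W(s'))\big]\le7H+2HD.
$$
It follows that $\mathbb E(V(s')-V(s))^2\le22H+4HD$. The rounded increment satisfies $|Z|\le2H$ and $Z^2\le1+4(V(s')-V(s))^2$. Thus $\mathbb EZ^2\le100H(1+D)$.

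Let $p$ and $q$ be the laws of $Z$ at $x$ under $P^o$ and $P$. The rounding is unbiased, so $\Delta_V(x)=\mathbb E_pZ-\mathbb E_qZ$. The identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ gives
$$
|\Delta_V(x)|\le2h(p,q)\sqrt{\mathbb E_pZ^2}+2H\,h^2(p,q).
$$
Average over $x$ and apply Cauchy–Schwarz:
$$
D\le20\sqrt{Hu(1+D)}+2Hu\le20\sqrt{Hu}+D/2+202Hu.
$$
If $Hu\le1$, then $D\le444\sqrt{Hu}$, and (5) finishes the proof. Otherwise the claim follows from $|J(\pi)-J_P(\pi)|\le H$. ∎

## B Proofs of Distributionally Robust Tournament (DRT)

We first show that the true model survives.

**Proposition 1.** *Conditionally on $x_1,\dots,x_N$, we have $P^o\in\widehat{\mathcal P}$ with probability at least $1-\delta$.*

*Proof.* By (3), a cell $B\ni P^o$ is discarded in its test against $B'$ with probability at most $\delta w(B)w(B')$. Sum over $B$ and $B'$, and use (2). ∎

The next proposition is the main step. It involves no randomness in the data.

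**Proposition 2.** *Let $P,Q\in\mathcal M$, $I\subseteq[N]$ and $\eta=\eta_j$. Put $M=\mathcal N(x_I,\eta)$ and $m=\lceil4\log(2M)\rceil$. Suppose that $D=\sum_{i\in I}h_{x_i}^2(P,Q)$ satisfies*
$$
D>1800|I|\eta^2+240\Big(3\log M+2(m+2)\log(N+1)+\log\frac1\delta\Big). \tag{6}
$$
*Then there are separable cells $B\ni P$ and $B'\ni Q$.*

*Proof.* **Step 1: Weight the informative points.** Write $h_i=h_{x_i}(P,Q)$, and let $I_0=\{i\in I:h_i>30\eta\}$. By (6),
$$
\sum_{i\in I_0}h_i^2\ge D-900|I|\eta^2\ge D/2.
$$
Let $\lambda$ be the probability distribution on $I_0$ proportional to $h_i^2$.

**Step 2: Choose the cells.** Fix a partition of $\mathcal M$ into $M$ parts of diameter at most $\eta$ on $x_I$. Choose a representative $P_A$ of each part $A$, and define
$$
E_A=\{i\in I_0:h_{x_i}(P_A,P)>2\eta\},\qquad F_A=\{i\in I_0:h_{x_i}(P_A,Q)>2\eta\}.
$$
Draw $m$ indices independently from $\lambda$. The probability that they miss one of these $2M$ sets whose $\lambda$-mass is at least $1/4$ is at most $2M(3/4)^m<1$. Hence there is a set $\kappa\subseteq I_0$, with $|\kappa|\le m$, that meets every such set.

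Let $B$ and $B'$ be the cells labelled $(\kappa,j)$ that contain $P$ and $Q$. Since $\kappa\subseteq I$,
$$
w(B)=w(B')\ge(N+1)^{-m-2}/M. \tag{7}
$$

**Step 3: Separate pairs of parts.** Suppose that a part $A$ meets $B$. Applying the triangle inequality through a common element gives $h_{x_i}(P_A,P)\le2\eta$ for all $i\in\kappa$. Thus $\kappa$ misses $E_A$, and so $\lambda(E_A)<1/4$. Likewise, $\lambda(F_{A'})<1/4$ for every part $A'$ that meets $B'$.

For such a pair $A,A'$, let $G=I_0\setminus(E_A\cup F_{A'})$. Then $\sum_{i\in G}h_i^2\ge D/4$. At each $i\in G$, every member of $A$ is within $3\eta<h_i/10$ of $P$, and every member of $A'$ is within the same distance of $Q$. Lemma 1 therefore gives an event $T_{A,A'}$ with
$$
\sup_{P'\in A}\mathbb P_{P'}(T_{A,A'})\le e^{-D/240},\qquad
\sup_{Q'\in A'}\mathbb P_{Q'}(T_{A,A'}^c)\le e^{-D/240}.
$$

**Step 4: Combine the tests.** Let $T=\bigcup_{A'}\bigcap_AT_{A,A'}$, where $A$ ranges over the parts meeting $B$ and $A'$ over those meeting $B'$.

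- If $P'\in B$ lies in the part $A_0$, then $T\subseteq\bigcup_{A'}T_{A_0,A'}$.
- If $Q'\in B'$ lies in the part $A_0'$, then $T^c\subseteq\bigcup_AT_{A,A_0'}^c$.

Both error probabilities are thus at most $Me^{-D/240}$. By (6) and (7), this is at most $\delta w(B)w(B')$. ∎

**Proof of Theorem 1(a).** The first claim is Proposition 1. One cell of every separable pair is discarded. By Proposition 2, no two members of $\widehat{\mathcal P}$ can therefore satisfy (6). This proves (4) for each $\eta_j$.

For $\eta\ge\sqrt2$, (4) is trivial. For smaller $\eta$, use the least $\eta_j\ge\eta$. It satisfies $|I|\eta_j^2\le4|I|\eta^2+1$ and $\mathcal N(x_I,\eta_j)\le\mathcal N(x_I,\eta)$. ∎

**Proof of Theorem 1(b).** If $N/C<8\log(2/\delta)$, then $R_q(C,\delta)\ge1/8$, and the claim follows from Proposition 1 and $h^2\le2$. Assume otherwise, and set $n=\lfloor N/(2C)\rfloor\ge N/(4C)$. Choose $\eta$ attaining (1) within a factor of two, and write $\mathcal E=\mathcal E_q(\lceil N/C\rceil,\eta)$.

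For the analysis only, mark each index $i$ independently with probability $q(x_i)/(C\mu(x_i))$. The number of marks is $\mathrm{Binomial}(N,1/C)$. Conditionally on the marks, the marked points are i.i.d. from $q$. Let $X_1,\dots,X_n$ be the first $n$ marked points, completed by fresh draws from $q$ if there are too few.

Each of the following events fails with probability at most $\delta$.

1. $P^o\in\widehat{\mathcal P}$, by Proposition 1.
2. At least $n$ indices are marked, by the Chernoff bound $e^{-N/(8C)}$.
3. $2\mathcal N(X_{1:n},\eta)\le e^{\mathcal E}/\delta$, by Markov's inequality.

On these events, apply (4) to the first $n$ marked indices. Every $P\in\widehat{\mathcal P}$ satisfies
$$
\frac1n\sum_ih_{X_i}^2(P,P^o)\le t:=c_1\Big(\eta^2+\frac{(\mathcal E+\log(1/\delta))\log(N+1)}n\Big)
$$
for a universal constant $c_1\ge2$. The number $t$ is deterministic, with $t\ge\max\{\eta^2,1/n\}$ and $nt\ge\mathcal E+\log(1/\delta)$. Since $2n\le\lceil N/C\rceil$, Lemma 2 fails with probability at most $\delta$. Outside that event, every $P\in\widehat{\mathcal P}$ has $\mathbb E_qh_x^2(P,P^o)\le64t\le cR_q(C,\delta)$. ∎

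**Proof of Theorem 2.** The maximum in step 5 is attained, because its objective is upper semicontinuous on the compact set of stationary policies. Work on the event of Theorem 1(b) with $q=d^\pi$ and $C=C_\pi$. Since $P^o\in\widehat{\mathcal P}$,
$$
J(\widehat\pi)\ge\inf_{P\in\widehat{\mathcal P}}J_P(\widehat\pi)\ge\inf_{P\in\widehat{\mathcal P}}J_P(\pi). \tag{8}
$$
For each $P\in\widehat{\mathcal P}$, apply Lemma 3 with $V=V_P^\pi$ and $\zeta=0$. By data processing,
$$
u\le\mathbb E_{d^\pi}h_x^2(P,P^o)\le cR_{d^\pi}(C_\pi,\delta).
$$
Together with (8), this proves the bound. The last assertion follows by taking $\eta=0$ in (1). ∎

## C Proofs of V-DRT

**Proof of Theorem 3.** For each $V\in\mathcal V$, the rounded data are i.i.d. with covariate law $\mu$ and kernel $(P^o)^V$. Apply Theorem 1(b) at level $\delta/|\mathcal V|$, and take a union bound over $V$. With probability at least $1-4\delta$, the true model is kept, and every kept model satisfies
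$$
\mathbb E_{d^\pi}h_x^2(P^V,(P^o)^V)\le cR^V_{d^\pi}(C_\pi,\delta/|\mathcal V|)\quad\text{for all }V\in\mathcal V.
$$
For each kept $P$, choose $V$ within $\zeta$ of $V_P^\pi$ and apply Lemma 3. Inequality (8) finishes the proof. ∎

**Proof of Corollary 1.** Let $\mathcal V$ consist of all functions whose values are multiples of $1/N$ in $[0,H]$. Then $\zeta=1/N$ and $\log|\mathcal V|\le|\mathcal S|\log(HN+1)$.

A deterministic policy visits at most $|\mathcal S|$ state-action pairs. At each of them, divide the range of every coordinate $\sqrt{P^V(z|x)}$ into intervals of length at most $1/(N|\mathcal Z|)$. The entropy at scale $1/N$ is therefore $O(|\mathcal S||\mathcal Z|\log(N|\mathcal Z|))$. Since $|\mathcal Z|=O(\log(2H))$, Theorem 3 gives the result. ∎

## D Proofs of the Lower Bounds

All four constructions have zero-reward start states and two absorbing states, with rewards $1$ and $0$. Action $a$ at start state $s$ leads to the rewarding state with probability $p(s,a)$, and otherwise to the other absorbing state. A policy's value is $\gamma H$ times its success probability. At the absorbing states, $\mu$ and $\pi^*$ use the same fixed action. Unless stated otherwise, $d_0$ is uniform on the start states.

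**Proof of Theorem 4(a).** Take $k$ start states and actions $\pm1$. For $\theta\in\{\pm1\}^k$, let
$$
p(s,a)=\tfrac12+a\theta_s\Delta,\qquad \Delta=\min\Big\{\tfrac14,\tfrac18\sqrt{CHk/N}\Big\}.
$$
Give each start state-action pair $\mu$-mass $1/(CHk)$, and split the remaining mass equally between the absorbing states. Each of these gets at least $1/4$, so $C_{\pi^*}\le C$.

For two parameters differing in one coordinate, the Kullback–Leibler divergence between the data laws is at most $32N\Delta^2/(CHk)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\theta$, every algorithm thus chooses the wrong action at each start state with probability at least $1/4$. Its loss is at least $\gamma H\Delta/2$. ∎

**Proof of Theorem 4(b).** Take $K=10N^2$ start states and actions $0,1,2$. Every model has $p(s,0)=1/2$. The class contains:

- the true model $P^o$, with $p(\cdot,1)=3/4$ and $p(\cdot,2)=1/2$;
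- for each start state $s$, a model $P^s$ equal to $P^o$ except that $p(s,1)=1/4$;
- all *flexible* models, with $p(\cdot,1)=1/4$ and $p(\cdot,2)\in\{0,1\}^K$.

Let $\mu$ give total mass $1/6$ to action $1$ and $1/2$ to action $2$, uniformly over start states, and mass $1/6$ to each absorbing state. The optimal policy plays action $1$, so $C_{\pi^*}\le6$. The class has at most $n+2$ restrictions to $n$ points visited by this policy.

*Likelihood balls.* Let $N_a$ count the start-state samples with action $a$. With probability at least $0.95$, no start state is sampled twice. By Hoeffding's inequality, $N_2\log2>N_1\log3$ with probability at least $1-e^{-0.016N}\ge0.95$.

On both events, consider the flexible model that fits every action-$2$ outcome and sets $p(s,2)=0$ elsewhere. It has maximal likelihood among flexible models. Its likelihood is also at least $2^{N_2}3^{-N_1}>1$ times that of any nonflexible model. It therefore lies in every likelihood ball.

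Action $0$ guarantees success probability $1/2$, so the max-min policy must achieve at least $1/2$ in this model. If it plays action $1$ with overall probability $b$, then
$$
\tfrac12\le\tfrac12-\tfrac b4+\tfrac N{2K}.
$$
Thus $b\le2N/K$. The true suboptimality is $\gamma H(1-b)/4$, so the loss exceeds $\gamma H/8$.

*Rectangular confidence sets.* The data laws under $P^o$ and $P^s$ have total variation distance at most $N/K$. Under $P^o$, the set therefore contains $P^s$ with probability at least $0.9-N/K$. In that event, action $1$ has robust success probability $1/4$ at $s$, while action $0$ has $1/2$. The max-min policy then avoids action $1$ at $s$. Averaging over $s$ gives loss at least $(0.9-N/K)\gamma H/4\ge\gamma H/8$. ∎

**Proof of Theorem 4(c).** Choose a prime $K\ge\max\{2(N+1),4N/\eta^2\}$. Identify both the start states and the actions with the field $\mathbb F_K$. For each polynomial $\sigma$ of degree at most $N$, include the model $p(s,a)=\mathbf 1\{a=\sigma(s)\}$. Take $\mu=d^{\pi^*}$.

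Every incorrect polynomial agrees with the true one at no more than $N$ states. Any two incorrect models therefore satisfy $\mathbb E_{d^{\pi^*}}h_x^2\le4N/K\le\eta^2$. The true model and its complement form the required partition.

Now draw $\sigma$ uniformly. The data reveal at most $N$ of its values, and its value at any other state remains uniform. Every algorithm thus has expected success probability at most $(N+1)/K\le1/2$, whereas the optimum is $1$. ∎

**Proof of Theorem 4(d).** Take $K$ start states, a safe action with $p=1/2$, and a risky action. In model $P^0$, the risky action always succeeds. In model $P^s$, it fails at $s$ and succeeds elsewhere. Give each safe pair $\mu$-mass $1/(4K)$ and each risky pair mass $1/(4K^2)$. Split the rest equally between the absorbing states.

Pair $P^0$ with the uniform initial distribution, and pair $P^s$ with the point mass at $s$. Every instance has $C_{\pi^*}\le4K$. For $N\le K^2$, the data laws under $P^0$ and $P^s$ have total variation distance at most $1/4$.

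Let $b_s$ be the expected probability of playing the risky action at $s$ when the data come from $P^0$. If the average of $b_s$ is at most $1/2$, the loss in the first instance is at least $\gamma H/4$. Otherwise some $b_s$ exceeds $1/2$. Since the algorithm is not given $d_0$, it then plays the risky action at $s$ with probability at least $1/4$ under $P^s$. Its loss in that instance is at least $\gamma H/8$. ∎
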